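\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mem}{\operatorname{mem}}
\newcommand{\dx}{\,\mathrm{d}x}

\title{Lower Error Bounds for the Deep Ritz Method\\ for $p$-Dirichlet Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower error bounds for the Deep Ritz Method for the $p$-Laplace equation with homogeneous Neumann boundary conditions, for all $p\in(1,\infty)\setminus\{2\}$ and in every dimension $d$. Let $k\ge2$, $s=(k-1)/d$, $\alpha=\min\{p,2\}$ and $\beta=\max\{p,2\}$. Networks with $\operatorname{ReLU}^2$ activation, $n$ encodable weights and unrestricted depth approximate $W^{k,p}$ functions in $W^{1,p}$ with every order below $s$. The estimates of Kaltenbach and Zeinhofer retain the fraction $\alpha/\beta$ of this order for energy minimizers. We construct a solution of class $C^k_c$ for which the exact minimizers converge with order at most $s(1+\alpha s)/(1+\beta s)$. For these networks, the order $\alpha s/\beta$ can therefore be improved only by less than $1/4$, whatever $k$ and $d$ are. In one dimension, we show that the new order is exact in $W^{1,\alpha}$, up to a thin set of network sizes. A loss of algebraic order also occurs for real weights, in particular for fully connected networks whose depth equals their width.
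\end{abstract}

\section{Introduction}

This paper asks how much of the approximation power of neural networks survives the minimization of a non-quadratic energy. Let $\Omega\subseteq\R^d$, $d\ge1$, be a bounded Lipschitz domain, let $p\in(1,\infty)\setminus\{2\}$, and let $f\in W^{1,p}(\Omega)^*$ vanish on constants. The weak solutions $u^*$ of
\[
-\operatorname{div}(|\nabla u^*|^{p-2}\nabla u^*)=f\quad\text{in }\Omega
\]
with homogeneous Neumann boundary conditions are the minimizers of
\[
E(v):=\frac1p\int_\Omega|\nabla v|^p\dx-\langle f,v\rangle .
\]
The Deep Ritz Method \cite{EY} minimizes $E$ over a set $M_n$ of networks. The optimization error of $v\in M_n$ is $\delta_n(v):=E(v)-\inf_{M_n}E$. Throughout, $k\ge2$ is an integer and
\begin{equation}\label{eq:exponents}
s:=\frac{k-1}{d},\qquad \alpha:=\min\{p,2\},\qquad \beta:=\max\{p,2\},\qquad \vartheta:=\frac{1+\alpha s}{1+\beta s}\in\Big(\frac\alpha\beta,1\Big).
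\end{equation}

\paragraph{Error Decay Rates}
Suitable networks with $O(n)$ weights approximate $u^*\in W^{k,p}(\Omega)$ in $W^{1,p}(\Omega)$ with error $O(n^{-s})$, cf.\ \cite{GR}. Kaltenbach and Zeinhofer \cite[Theorem 24]{KZ} deduce that, for $\delta_n(v)\le1$,
\begin{equation}\label{eq:KZ}
\|\nabla v-\nabla u^*\|_{L^p(\Omega)}\lesssim\delta_n(v)^{1/\beta}+n^{-\frac\alpha\beta s}.
\end{equation}
Their argument applies to any ansatz class and multiplies its approximation order by $\alpha/\beta$, that is, by $2/p$ or $p/2$. This factor comes from passing to the natural distance and back. One may therefore suspect that it is an artifact of the proof, and that true minimizers attain the order $s$.

\paragraph{Allocation of Weights}
The following heuristic suggests otherwise. A small gradient error $t$ costs energy $t^2$ where $|\nabla u^*|\sim1$, and $t^p$ where $\nabla u^*=0$. So there can be an expensive region, with cost $t^\alpha$, and a cheap one, with cost $t^\beta$. If $n$ weights are spent on the expensive region, one further weight gains about $n^{-\alpha s-1}$. Resolving $m$ bumps of slope $m^{-s}$ in the cheap region gains only $m^{-\beta s-1}$ per weight. For $m\gg n^\vartheta$, the minimizer should ignore these bumps, although resolving them needs only a small part of its weights.

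This is not a proof. The weights of a deep network cannot be attributed to regions, and a minimizer might resolve the bumps at no extra cost. Ruling this out is our main task.

\subsection{Main Contribution and Related Work}

We consider three families of $\operatorname{ReLU}^2$ networks, defined in Section~\ref{sec:networks}, and obtain the following results.
\begin{enumerate}
\item For networks with $n$ encodable weights and unrestricted depth, there is $u^*\in C^k_c(\Omega)$ for which the exact minimizers converge with order at most $\vartheta s$, even in $W^{1,\alpha}(\Omega)$ (Theorem~\ref{thm:lower}). Since
\begin{equation}\label{eq:gap}
\vartheta s-\frac\alpha\beta s=\frac{(\beta-\alpha)s}{\beta(1+\beta s)}<\frac{\beta-\alpha}{\beta^2}<\frac14,
\end{equation}
the order in \eqref{eq:KZ} is nearly optimal for this family when $s$ is large. In particular, neither $2/p$ nor $p/2$ can be replaced by a larger factor independent of $k$.
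\item Real weights may raise the approximation order, but a loss remains (Corollary~\ref{cor:families}). With $n$ real weights and unrestricted depth, the method retains at most the fraction $\max\{\vartheta,1/2\}$ of the approximation order. For fully connected networks of width and depth $n$, it retains at most the fraction $\max\{\vartheta,4/5\}$.
\item For $d=1$ and encodable weights, every order below $\vartheta s$ is attained in $W^{1,\alpha}(\Omega)$, outside a thin set of sizes $n$ (Theorem~\ref{thm:upper}). Such exceptions cannot evade our lower bound, so $\vartheta s$ is the exact order. For $p<2$, this improves \eqref{eq:KZ} in the same norm.
\end{enumerate}

The lower bound is proved by contradiction. If the minimizers always resolve a pattern in the cheap region, we can use the method itself to write data into a network. We present a pattern, minimize, and move the pattern into the expensive region by adding logarithmically many weights. Repeating this stores more bits than the network can hold. The argument adds layers, so it does not cover fixed depth. We also treat only the non-parametric problem.

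The factors $2/p$ and $p/2$ already occur in finite element estimates, cf.\ \cite{Chow}. Optimal finite element rates under additional regularity, or in the natural distance, are proved in \cite{BL,DR}. Recent error analyses of neural methods for the $p$-Laplacian \cite{CKK,HLWXZ} use other loss functions and give upper bounds. The lower bounds based on entropy or VC dimension, e.g.\ \cite{GR,Siegel}, concern best approximation. The closest effect known to us is a numerical observation of Gantumur \cite{Gan}: for the Poisson problem with corner singularities, mesh refinement driven by the energy norm can be suboptimal in $W^{1,q}$, $q>2$. We know of no earlier proof that exact $p$-Dirichlet energy minimizers over deep networks miss the approximation order of their class.

Several tools are borrowed. Counting networks goes back to Shannon \cite{Shannon}, and our chain of intermediate problems resembles the hybrid arguments of \cite{GM}. Approximation through stored bits follows \cite{Yar,Siegel}, and the partition in Section~\ref{sec:upper} follows \cite{BS}. We pass to a single solution by the classical gliding hump method.

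\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. The notation $X\lesssim Y$ means $X\le CY$ with a constant independent of the network size, and $X\sim Y$ means $X\lesssim Y\lesssim X$. A set $X\subseteq\mathbb N$ is \emph{thin} if $\#(X\cap[1,N])=O(N^{1-\eta})$ for some $\eta>0$. In particular, a set that is not thin is infinite.

\subsection{Neural networks}\label{sec:networks}

Let $\sigma(t):=\max\{t,0\}^2$. For $n\ge4$, let $\Net_n\subseteq C^1(\R^d)$ be given by one of the following families.
\begin{itemize}
\item[(F)] Fully connected networks with activation $\sigma$, real weights, and $n$ hidden layers of width $n$.
\item[(S)] Networks on an arbitrary directed acyclic graph with at most $n$ real weights, counting one per edge and one bias per unit. Each unit applies $\sigma$ or the identity, and the output unit applies the identity.
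\item[(E)] Those networks in (S) whose weights lie in $\mathbb W_n$. Here $(\mathbb W_n)$ is any fixed nested sequence of finite sets that contain $0,\pm\frac12,\pm1$ and satisfy $\log\#\mathbb W_n=O(\log n)$.
\end{itemize}
Thus the weights in (E) are encodable by $O(\log n)$ bits, as in \cite{GR}, and $\log\#\Net_n=O(n\log n)$. To bound the additive constant, which the Neumann problem leaves free, we set
\[
M_n:=\Big\{v\in\Net_n\;\Big|\;\Big|\int_{\partial\Omega}v\,\mathrm ds\Big|\le1\Big\}.
\]
For (F) and (S), this does not change the set of gradients.

It is convenient to describe networks by \emph{programs}. A program starts from $x_1,\dots,x_d$ and performs a fixed sequence of steps. Each step loads a constant, applies $+$, $-$, $\times$ or $\sigma$ to earlier results, or evaluates a given network at $d$ earlier results. A step of the last kind is a \emph{call}. For (E), the only constant allowed is $\frac12$; for (F) and (S), all real constants are allowed. A number with $j$ binary digits can be produced from $\frac12$ in $O(j)$ steps.

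\begin{lemma}[Composition]\label{lem:comp}
The sets $\Net_n$ are nested. A program with $t$ steps, of which $l$ are calls to members of $\Net_n$, computes a member of $\Net_{ln+Ct}$, where $C=C(d)\in\mathbb N$.
\end{lemma}

\begin{proof}
We have $y^2=\sigma(y)+\sigma(-y)$ and $yz=(\frac{y+z}2)^2-(\frac{y-z}2)^2$. For (S) and (E), every step therefore needs $O(1)$ weights, in addition to a copy of the called network. For (F), the choice $z=1$ shows that four neurons pass a number through a layer, which gives nestedness. We execute the steps one after another and pass on all inputs and results. This needs at most $ln+t$ layers, and $O(d+t)$ neurons per layer besides those of the network being called.
\end{proof}

We call a function \emph{elementary} if a program without calls computes it from the constant $\frac12$. Expanding $(t-(t-1))^{4k}=1$ gives integer polynomials $P_0,P_1$ with $t^{2k}P_0+(t-1)^{2k}P_1=1$. Hence
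\[
H(t):=\sigma(t)^kP_0(t)+\sigma(t-1)^kP_1(t)
\]
is elementary and of class $C^k$, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. Products of rescaled copies of $H$ give elementary cut-off functions. Moreover, $H$ compares integers exactly, so programs can extract the binary digits of an integer and perform bisection.

Let $\mem(n)$ be the largest $L$ such that, for every $\xi\in\{0,1\}^L$, some $v\in\Net_n$ satisfies $v(ie_1)=\xi_i$ for $i=1,\dots,L$. We call such a $v$ a \emph{table} for $\xi$, and we define the \emph{memory exponent}
\[
\kappa:=\liminf_{n\to\infty}\frac{\log\mem(n)}{\log n}.
\]

\begin{lemma}\label{lem:mem}
We have $\kappa=1$ for \textup{(E)}, $1\le\kappa\le2$ for \textup{(S)}, and $1\le\kappa\le5$ for \textup{(F)}.
\end{lemma}

\begin{proof}
The table $\sum_i\xi_i\,(H(x_1-i+1)-H(x_1-i))$ needs $O(L)$ steps, so $\kappa\ge1$. For (E), we have $2^{\mem(n)}\le\#\Net_n$. For real weights, we use the following bound from \cite{BHLM}. A fixed architecture with $W$ weights and $U$ units, whose activations are piecewise polynomial with bounded degree and a bounded number of pieces, has VC dimension $O(WU)$. For (F), this gives $\mem(n)=O(n^5)$. The family (S) is a union of $2^{O(n\log n)}$ architectures of VC dimension $O(n^2)$. Sauer's lemma gives $2^L\le2^{O(n\log n)}(L+1)^{O(n^2)}$ for $L=\mem(n)$, so $\mem(n)=O(n^2\log n)$.
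\end{proof}

We do not need the exact value of $\kappa$, because it also controls the approximation order.

\begin{theorem}[Quantitative Approximation]\label{thm:approx}
For every $u\in W^{k,p}(\Omega)$ and $r<\kappa s$, it holds that
\[
\inf_{v\in M_n}\|\nabla v-\nabla u\|_p=O(n^{-r}).
\]
\end{theorem}

\begin{proof}
We may assume $\int_{\partial\Omega}u\,\mathrm ds=0$, and we extend $u$ to a compactly supported function in $W^{k,p}(\R^d)$. The elementary function
\[
\phi(x):=\prod_{l=1}^d\sum_{j=0}^{2k+1}(-1)^j\binom{2k+1}{j}\sigma(x_l-j)^k
\]
is a multiple of the tensor product B-spline with support $[0,2k+1]^d$. For $h\in2^{-\mathbb N}$, standard spline quasi-interpolation, cf.\ \cite{DP}, gives $O(h^{-d})$ coefficients $|c_i|\lesssim h^{-d}$, $i\in\mathbb Z^d$, such that
\[
u_h:=\sum_ic_i\,\phi(\cdot/h-i)\quad\text{satisfies}\quad\|u-u_h\|_{W^{1,p}(\Omega)}\lesssim h^{k-1}.
\]
This remains true if we round each $c_i$ to $O(|\log h|)$ binary digits. Fix $0<\kappa'<\kappa$ and choose $h^{-d}\sim n^{\kappa'}$. For large $n$, all these digits fit into a table in $\Net_n$.

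Split the indices into residue classes modulo a fixed power of two that is at least $2k+4$. Within one class, the intervals $[i_l,i_l+2k+1]$ are separated by gaps of length at least three. To evaluate the sum over this class at $x\in\Omega$, we locate each $t=x_l/h$ by bisection among the left endpoints $j$ of these intervals, using the comparisons $H(t-j+2)$. We then read $c_i$ from the table and form $c_i\phi(x/h-i)$. Finally, we multiply by $H(t-j+1)+H(j-2-t)$ for every comparison made.

A comparison returns $0$ or $1$ unless $t\in(j-2,j-1)$, and in that case its factor vanishes. If $x$ lies in the support of a term of the class, all comparisons are exact and all factors equal one. So the output is correct at every $x\in\Omega$. The program has $(\log n)^{O(1)}$ steps. By Lemma~\ref{lem:comp}, $u_h$ is realized on $\Omega$ by a member of $\Net_{n'}$ with $n'\le n(\log n)^{O(1)}$. For small $h$, it lies in $M_{n'}$ by the trace inequality. Since $h^{k-1}\sim n^{-\kappa's}$, the claim follows.
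\end{proof}

\section{Brief review of the $p$-Dirichlet energy}

For $a,b\in\R^d$, let $A(a):=|a|^{p-2}a$ and
\[
D(b,a):=\tfrac1p|b|^p-\tfrac1p|a|^p-A(a)\cdot(b-a).
\]
We use the well-known equivalence, cf.\ \cite[Lemmas 5 and 14]{KZ},
\begin{equation}\label{eq:D}
D(b,a)\sim(|a|+|b-a|)^{p-2}|b-a|^2,
\end{equation}
and the identity, immediate from the definition,
\begin{equation}\label{eq:three}
D(b,a')=D(b,a)+D(a,a')-(A(a')-A(a))\cdot(b-a).
\end{equation}
Every $u\in W^{1,p}(\Omega)$ solves the Neumann problem with $\langle f,v\rangle:=\int_\Omega A(\nabla u)\cdot\nabla v\dx$, and then
\[
E(v)-E(u)=\D(v,u):=\int_\Omega D(\nabla v,\nabla u)\dx .
\]
We may thus specify a problem by its solution $u$. We set
\[
\Phi_n(u):=\inf_{v\in M_n}\D(v,u),\qquad
R_n(u):=\inf_{v\in M_n}\Big\{\big(\D(v,u)-\Phi_n(u)\big)^{1/\beta}+\|\nabla v-\nabla u\|_\alpha\Big\}.
\]
Here $\D(v,u)-\Phi_n(u)=\delta_n(v)$. A lower bound on $R_n(u)$ says that no network has both a small optimization error and a small gradient error. It applies to every exact minimizer, and it is meaningful even if there is none.

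Three observations will be used below. First, \eqref{eq:D}, H\"older's inequality and Theorem~\ref{thm:approx} give
\begin{equation}\label{eq:Phi}
\Phi_n(u)=O(n^{-\alpha r})\qquad\text{for }u\in W^{k,p}(\Omega)\text{ and }r<\kappa s .
\end{equation}
Second, let $u$ range over a bounded subset of $W^{1,p}(\Omega)$. Since $0\in M_n$, coercivity and the normalization in $M_n$ show that
\begin{equation}\label{eq:bounded}
v\in M_n,\quad\delta_n(v)\lesssim1\qquad\Longrightarrow\qquad\|v\|_{W^{1,p}(\Omega)}\lesssim1 .
\end{equation}
Third, both infima can therefore be restricted to a bounded set of $v$, on which $\D(v,\cdot)$ is equicontinuous. Hence $\Phi_n$ and $R_n$ are continuous on $W^{1,p}(\Omega)$.

\section{Lower Bounds on the Error Decay Rate}\label{sec:lower}

In this section, we show that energy minimizers do not retain the order $\kappa s$ of Theorem~\ref{thm:approx}.

\begin{theorem}[Lower Bound]\label{thm:lower}
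Let $\Omega\subseteq\R^d$, $d\ge1$, be a bounded Lipschitz domain, $p\in(1,\infty)\setminus\{2\}$, and $k\ge2$. Let $(\Net_n)$ be one of the families \textup{(E)}, \textup{(S)}, \textup{(F)}, and set
\[
r_*:=s\max\{\vartheta\kappa,\kappa-1\}<\kappa s .
\]
Then there exists $u^*\in C^k_c(\Omega)$ such that, for every $r>r_*$, the set $\{n\mid R_n(u^*)>n^{-r}\}$ is not thin.
\end{theorem}

Since $\|\cdot\|_\alpha\lesssim\|\cdot\|_p$, Lemma~\ref{lem:mem} and Theorem~\ref{thm:approx} give the following consequence.

\begin{corollary}\label{cor:families}
The best approximations of this $u^*$ from $M_n$ converge in the $W^{1,p}$ seminorm with every order below $\kappa s$. However, if $v_n\in M_n$ satisfy
\[
\delta_n(v_n)^{1/\beta}+\|\nabla v_n-\nabla u^*\|_p=O(n^{-r}),
\]
even only outside a thin set of $n$, then the following statements apply:
\begin{itemize}
\item[(i)] For \textup{(E)}, we have $r\le\vartheta s$.
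\item[(ii)] For \textup{(S)}, we have $r\le\max\{\vartheta,\frac12\}\,\kappa s$. If $p\le4$, this reads $r\le\vartheta\kappa s$.
\item[(iii)] For \textup{(F)}, we have $r\le\max\{\vartheta,\frac45\}\,\kappa s$.
\end{itemize}
\end{corollary}

\begin{remark}[Comparison to Finite Element Methods]
Let $d=1$ and $k=2$. The minimizer $u_h$ among continuous piecewise affine functions on a uniform mesh of size $h$ has the following property: on each cell, $A(u_h')$ is the mean of $A((u^*)')$. So $u_h'$ is a value of $(u^*)'$ on that cell, and $\|u_h'-(u^*)'\|_p\le h\|(u^*)''\|_p$. This fixed mesh retains the full order one. The minimizers over (E) have order at most $3/(p+1)$ for $p>2$, and at most $(p+1)/3$ for $p<2$.
\end{remark}

To prove Theorem~\ref{thm:lower}, we perturb a function that provides an expensive and a cheap region. A \emph{background} $(u_0,S,B)$ consists of an elementary $u_0\in C^k_c(\Omega)$ and two disjoint closed dyadic cubes $S,B\subseteq\Omega$ of equal side length $\varrho$. We require that $\nabla u_0=a_S$ on $S$ and $\nabla u_0=a_B$ on $B$, where
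\[
(a_S,a_B):=(e_1,0)\quad\text{if }p>2,\qquad(a_S,a_B):=(0,e_1)\quad\text{if }p<2 .
\]
A background exists: multiply $x_1$ by a suitable cut-off function.

\begin{proposition}\label{prop:main}
Let $(u_0,S,B)$ be a background, let $r>r_*$, and let $\eta>0$ be sufficiently small. Then, for infinitely many $N$, there is an elementary $w\in C^k_c(\Omega)$, supported in $S\cup B$, with $\|w\|_{C^k}\lesssim N^{-\eta}$ and
\[
\#\{n\in[N,3N]\mid R_n(u_0+w)>N^{-r}\}>N^{1-\eta}.
\]
\end{proposition}

We prepare the proof with some notation and two lemmas. Constants may depend on the background, on $r$ and on $\eta$. They do not depend on $N$, which is assumed to be large, or on the bits and blocks introduced below.

\paragraph{The energy in the two regions.}
Let $\psi(t):=t^\alpha+t^p$, $y,b\in\R^d$ and $|y|\le\frac12$. With $t:=|b-a_S-y|$, the equivalence \eqref{eq:D} gives
\begin{equation}\label{eq:S}
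(|y|+t)^{\alpha-2}t^2\lesssim D(b,a_S+y)\lesssim\psi(t),\qquad D(b,a_S)\sim\psi(|b-a_S|).
\end{equation}
In the cheap region, we have
\begin{equation}\label{eq:B}
\begin{gathered}
D(a_B+y,a_B)+D(a_B,a_B+y)\lesssim|y|^\beta,\qquad|A(a_B+y)-A(a_B)|\lesssim|y|^{\beta-1},\\
|A(a_B+y)+A(a_B-y)-2A(a_B)|\lesssim|y|^\beta .
\end{gathered}
\end{equation}
For $p>2$, this holds because $A$ is odd and homogeneous. For $p<2$, it holds because $A$ is smooth away from the origin.

\paragraph{Parameters.}
Fix $\mu$ with $\max\{\vartheta\kappa,\kappa-1\}<\mu<\min\{\kappa,r/s\}$. Choose $m,J\in(2^d)^{\mathbb N}$ and $\eps\in2^{-\mathbb N}$ with
\[
m\sim N^\mu,\qquad J\sim N^{\kappa-\mu+\eta/4},\qquad\eps\sim N^{-s\mu-\eta},
\]
and set $\gamma:=N^{-\eta}$, $\omega:=\frac12J^{-1/d}$ and $\lambda:=\omega^{k-1}\eps\sim\eps J^{-s}$. If $\eta$ is small, then
\begin{equation}\label{eq:par}
\eps^\beta\le\gamma\,\frac{\lambda^\alpha}J,\qquad J\le N^{1-\eta},\qquad\gamma\eps>N^{-r}.
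\end{equation}
Indeed, at $\eta=0$, the corresponding strict inequalities between the exponents of $N$ are $(1+\beta s)\mu>(1+\alpha s)\kappa$, $\kappa-\mu<1$ and $s\mu<r$.

\paragraph{Patterns and blocks.}
For $i=1,\dots,4$, let $B_i$ be the cube concentric with $B$ of side length $(3+i)\varrho/8$. For $i=1,2,3$, let $\chi_i$ be an elementary cut-off function that equals one on $B_i$ and vanishes outside $B_{i+1}$. Fix an elementary $\varphi\in C^k_c((0,1)^d)$ that equals one on a cube $U_1$ and zero on a cube $U_0$, both contained in $(0,1)^d$. Divide $B_1$ into $m$ cells $y_i+h_0[0,1]^d$. For $\xi\in\{0,1\}^m$, define the \emph{pattern}
\[
g_\xi(x):=\eps h_0\sum_{i=1}^m\xi_i\,\varphi\Big(\frac{x-y_i}{h_0}\Big).
\]
Divide $S$ into $2^dJ$ cubes of side length $\omega\varrho$, called \emph{blocks}. For a block $Q$, let $Z_Q$ be the map $x\mapsto x/\omega+\mathrm{const}$ that takes $Q$ onto $B$, and let $g_{\xi,Q}:=\omega^kg_\xi\circ Z_Q$. Then
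\begin{equation}\label{eq:g}
\|\nabla g_\xi\|_\infty\lesssim\eps,\qquad\|\nabla g_{\xi,Q}\|_\infty\lesssim\lambda,\qquad\|g_\xi\|_{C^k}+\|g_{\xi,Q}\|_{C^k}\lesssim\eps m^s\lesssim N^{-\eta}.
\end{equation}
A \emph{state} is a function $u=u_0+\sum_jg_{\xi^j,Q_j}$ with at most $J$ distinct blocks $Q_j$. The remaining blocks, of which there are at least $J$, are \emph{empty}. Note that $u=u_0$ on $B$ and on every empty block.

The first lemma shows that an accurate near-minimizer lets us fill a block at a small fraction of its natural energy cost $\lambda^\alpha/J$.

\begin{lemma}[Filling One Block]\label{lem:step}
There is an integer $\ell=O(\log N)$ with the following property. Let $u$ be a state, $\xi\in\{0,1\}^m$ and $n\in[N,3N]$. Set $\gamma_n:=\gamma$ if $R_n(u\pm g_\xi)<\gamma\eps$ for both signs, and $\gamma_n:=1$ otherwise. Then there is $v\in M_n$ with $\D(v,u)\le\Phi_n(u)+C\eps^\beta$ such that, for every empty block $Q$,
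\begin{equation}\label{eq:step}
\Phi_{n+\ell}(u+g_{\xi,Q})\le\Big(1+\frac CJ\Big)\Phi_n(u)+C\int_QD(\nabla v,\nabla u)\dx+C\gamma_n\frac{\lambda^\alpha}J .
\end{equation}
\end{lemma}

\begin{proof}
If $\gamma_n=1$, take any $v\in M_n$ with $\D(v,u)\le\Phi_n(u)+\eps^\beta$. By \eqref{eq:S} and \eqref{eq:g}, we have
\[
D(\nabla v,\nabla u+\nabla g_{\xi,Q})\lesssim D(\nabla v,\nabla u)+\lambda^\alpha\quad\text{on }Q.
\]
Since $|Q|\sim1/J$, using $v$ itself as a competitor proves \eqref{eq:step}. From now on, let $\gamma_n=\gamma$ and $g:=g_\xi$.

\textbf{Step I.} We choose $v$. Apply \eqref{eq:three} on $B$ with $a=a_B$ and $a'=a_B\pm\nabla g$, and add the two identities. By \eqref{eq:B}, every $\hat v\in W^{1,p}(\Omega)$ satisfies
\[
\D(\hat v,u+g)+\D(\hat v,u-g)\le2\D(\hat v,u)+C\eps^\beta\big(1+\|\nabla\hat v-\nabla u\|_1\big).
\]
Insert a minimizing sequence for $\Phi_n(u)$ and use \eqref{eq:bounded}. This shows that $\Phi_n(u+\varsigma g)\le\Phi_n(u)+C\eps^\beta$ for some $\varsigma\in\{-1,1\}$. Since $R_n(u+\varsigma g)<\gamma\eps$, there is $v\in M_n$ such that, with $e:=v-u-\varsigma g$,
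\begin{equation}\label{eq:v}
\D(v,u+\varsigma g)\le\Phi_n(u)+C\eps^\beta,\qquad\|\nabla e\|_\alpha\le\gamma\eps .
\end{equation}
Now apply \eqref{eq:three} with $a=a_B+\varsigma\nabla g$ and $a'=a_B$. By \eqref{eq:B},
\[
\D(v,u)\le\D(v,u+\varsigma g)+C\eps^\beta+C\eps^{\beta-1}\|\nabla e\|_1\le\Phi_n(u)+C\eps^\beta .
\]

\textbf{Step II.} We copy the pattern from $B$ into an empty block $Q$. Let $z:=v-u_0$ and $\chi_i^Q:=\chi_i\circ Z_Q$. By \eqref{eq:bounded}, the means of $z$ on $Q$ and of $e$ on $B$ are $O(J)$. Let $c_1,c_2$ approximate these means to accuracy $N^{-K}$ with $O(\log N)$ binary digits, where $K$ is a large constant. Define
\begin{align*}
\Psi(x)&:=x+\chi_2^Q(x)\,(Z_Q(x)-x),\\
\tilde v&:=u_0+c_1+(1-\chi_3^Q)\,(z\circ\Psi-c_1)+\varsigma\omega^k\chi_1^Q\,(z\circ\Psi-c_2).
\end{align*}
This is a program with $O(\log N)$ steps and a \emph{single} call to $v$. By Lemma~\ref{lem:comp}, $\tilde v\in\Net_{n+\ell}$ with $\ell=O(\log N)$.

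We have $\Psi(x)=x$ where $\chi_3^Q(x)\ne1$, and $\Psi(x)=Z_Q(x)$ where $\chi_1^Q(x)\neq0$. Hence $\tilde v=v$ outside $Q$, and in particular $\tilde v\in M_{n+\ell}$. Since $\chi_1g=g$ and $e=z-\varsigma g$ on $B$, we find on $Q$ that
\[
\tilde e:=\tilde v-u-g_{\xi,Q}=c_1+(1-\chi_3^Q)(z-c_1)+\varsigma\omega^k\big[\chi_1(e-c_2)\big]\circ Z_Q .
\]

\textbf{Step III.} We estimate the energy of $\tilde v$. Let $q\in\{\alpha,p\}$. Poincar\'e's inequality on the cubes $Q$ and $B$, together with $|\nabla\chi_3^Q|\lesssim1/\omega$, yields
\[
\int_Q|\nabla\tilde e|^q\dx\lesssim\int_Q|\nabla z|^q\dx+\frac{\omega^{(k-1)q}}J\int_B|\nabla e|^q\dx+\eps^\beta .
\]
The last term accounts for the rounding of $c_1$ and $c_2$. By \eqref{eq:S}, the first term on the right is at most $C\int_QD(\nabla v,\nabla u)\dx$. For $q=\alpha$, the second term is at most $\gamma\lambda^\alpha/J$ by \eqref{eq:v}. For $q=p>2$, it is at most $C(\Phi_n(u)+\eps^\beta)/J$, by \eqref{eq:v} and $D(b,a)\gtrsim|b-a|^p$. Finally, \eqref{eq:S} gives
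\[
\D(\tilde v,u+g_{\xi,Q})\le\D(v,u)+C\int_Q\psi(|\nabla\tilde e|)\dx .
\]
Together with Step I and the first inequality in \eqref{eq:par}, this proves \eqref{eq:step}.
\end{proof}

The loss per step is only a factor $1+C/J$, so we can afford $J$ steps.

\begin{lemma}[Filling $J$ Blocks]\label{lem:chain}
Suppose that, for every state $u$, every $\xi\in\{0,1\}^m$ and both signs,
\begin{equation}\label{eq:H}
\#\{n\in[N,3N]\mid R_n(u\pm g_\xi)\ge\gamma\eps\}\le\gamma N .
\end{equation}
Then, for all $\xi^1,\dots,\xi^J\in\{0,1\}^m$, there are distinct blocks $Q_1,\dots,Q_J$ and $v\in M_{3N}$ such that $u_J:=u_0+\sum_{j=1}^Jg_{\xi^j,Q_j}$ satisfies
\begin{equation}\label{eq:stored}
\int_S|\nabla v-\nabla u_J|\dx\lesssim\sqrt\gamma\,\lambda .
\end{equation}
\end{lemma}

\begin{proof}
We construct the states $u_j=u_{j-1}+g_{\xi^j,Q_j}$ inductively and track the averages
\[
F_j:=\frac1N\sum_{n\in I_j}\Phi_n(u_j),\qquad I_j:=\{N+j\ell,\dots,2N-1+j\ell\}.
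\]
By \eqref{eq:par}, $J\ell\le N$, so $I_j\subseteq[N,3N]$ for $j\le J$. Since $u_0$ is elementary, $u_0\in M_N$ and $F_0=0$.

Given $u_j$ with $j<J$, apply Lemma~\ref{lem:step} to $u_j$, $\xi^{j+1}$ and each $n\in I_j$. This gives functions $v_n$, which do not depend on the block. There are at least $J$ empty blocks, so one of them, which we call $Q_{j+1}$, satisfies
\[
\frac1N\sum_{n\in I_j}\int_{Q_{j+1}}D(\nabla v_n,\nabla u_j)\dx\le\frac{F_j+C\eps^\beta}J .
\]
By \eqref{eq:H}, the average of $\gamma_n$ over $I_j$ is at most $3\gamma$. Averaging \eqref{eq:step} therefore gives
\[
F_{j+1}\le\Big(1+\frac CJ\Big)F_j+C\gamma\frac{\lambda^\alpha}J .
\]
Hence $\Phi_{3N}(u_J)\le F_J\lesssim\gamma\lambda^\alpha$. Choose $v\in M_{3N}$ with $\D(v,u_J)\lesssim\gamma\lambda^\alpha$, and let $t:=|\nabla v-\nabla u_J|$. At the points of $S$ where $t\ge\sqrt\gamma\,\lambda$, we obtain from \eqref{eq:S} and \eqref{eq:g} that
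\[
D(\nabla v,\nabla u_J)\gtrsim(\lambda+t)^{\alpha-2}t^2\gtrsim\sqrt\gamma\,\lambda^{\alpha-1}t .
\]
Integrating this, and using $t<\sqrt\gamma\,\lambda$ on the rest of $S$, proves \eqref{eq:stored}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
If \eqref{eq:H} fails for some $N$, then $w:=u\pm g_\xi-u_0$ has the required properties, by \eqref{eq:par} and \eqref{eq:g}. So we assume that \eqref{eq:H} holds for all large $N$ and derive a contradiction.

\textbf{Step I.} Let $L:=mJ\sim N^{\kappa+\eta/4}$, and let $\xi\in\{0,1\}^L$ be arbitrary. Split $\xi$ into $J$ strings of length $m$ and apply Lemma~\ref{lem:chain}. With $h:=\omega h_0\sim L^{-1/d}$, we have
\[
u_J-u_0=\lambda h\sum_{i=1}^L\xi_i\,\varphi\Big(\frac{\cdot-x_i}h\Big).
\]
The cells $K_i:=x_i+h[0,1]^d\subseteq S$ have disjoint interiors and are determined by $Q_1,\dots,Q_J$. For $(y,y')\in U_1\times U_0$, define
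\[
X_i(y,y'):=\frac{(v-u_0)(x_i+hy)-(v-u_0)(x_i+hy')}{\lambda h}.
\]
With $u_J$ in place of $v$, this expression equals $\xi_i$. Poincar\'e's inequality on the cells and \eqref{eq:stored} thus give
\begin{equation}\label{eq:read}
\sum_{i=1}^L\int_{U_1\times U_0}|X_i-\xi_i|\,\mathrm dy\,\mathrm dy'\lesssim\frac1{\lambda h^d}\sum_{i=1}^L\int_{K_i}|\nabla v-\nabla u_J|\dx\lesssim\sqrt\gamma\,L .
\end{equation}

\textbf{Step II.} Consider the family (E), for which $\kappa=1$. By \eqref{eq:read}, rounding the mean of $X_i$ recovers $\xi_i$ for all but $C\sqrt\gamma L$ indices. So $\xi$ is determined by $v$, the list of blocks and the set of these indices. Consequently,
\[
2^L\le\#\Net_{3N}\cdot(2^dJ)^J\cdot(L+1)^{C\sqrt\gamma L}.
\]
The logarithm of the right-hand side is $O(N\log N+\sqrt\gamma L\log N)=o(L)$, a contradiction.

\textbf{Step III.} Consider (S) or (F). By \eqref{eq:read}, we can fix $(y,y')$ such that $|X_i(y,y')-\xi_i|\le\frac14$ for all but $C\sqrt\gamma L$ exceptional indices. Write down the corners of $Q_1,\dots,Q_J$ and the sorted list of exceptional indices, each with its correct bit. This takes
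\[
O\big((J+\sqrt\gamma L)\log N\big)=O\big((N^{1-\eta}+N^{\kappa-\eta/4})\log N\big)
\]
bits. As $\kappa\ge1$, these bits fit into a table in $\Net_N$.

The following program returns $\xi_i$ on input $ie_1$. It extracts the binary digits of $i-1$, reads the corner of the relevant block from the table, and computes $x_i$. With two calls to $v$, it evaluates $H(2X_i(y,y')-\frac12)$, which equals $\xi_i$ unless $i$ is exceptional. It then searches the sorted list for $i$ by bisection. If $i$ is found, it returns the stored bit instead.

The program has $(\log N)^{O(1)}$ steps, and all its calls are to members of $\Net_{3N}$. Since $\xi$ was arbitrary, Lemma~\ref{lem:comp} shows that
\[
\mem\big(\lceil N(\log N)^C\rceil\big)\ge L\gtrsim N^{\kappa+\eta/4}\qquad\text{for all large }N.
\]
As $\mem$ is non-decreasing, this contradicts the definition of $\kappa$.
\end{proof}

It remains to combine these perturbations into one solution.

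\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a background $(u^{(0)},S,B)$. Choose pairwise disjoint closed dyadic cubes $S_i\subseteq S$ and $B_i'\subseteq B$, $i\in\mathbb N$, such that $S_i$ and $B_i'$ have equal side length. Let $r_i\downarrow r_*$ with $r_i>r_*$.

We apply Proposition~\ref{prop:main} inductively to the backgrounds $(u^{(i-1)},S_i,B_i')$, with $r=r_i$ and some $\eta=\eta_i\le1/i$. This gives $N_i\ge i$ and $u^{(i)}:=u^{(i-1)}+w_i$ such that
\begin{equation}\label{eq:hump}
R_n(u^{(i)})>N_i^{-r_i}\qquad\text{for more than }N_i^{1-1/i}\text{ integers }n\in[N_i,3N_i].
\end{equation}
By the continuity of $R_n$, these finitely many strict inequalities persist on a $C^k$ ball of some radius $\rho_i\in(0,1)$ around $u^{(i)}$. Taking $N_i$ large, we can arrange that $\|w_i\|_{C^k}\le2^{-i}\min_{j<i}\rho_j$ for $i\ge2$. Then $u^*:=\lim_iu^{(i)}$ belongs to $C^k_c(\Omega)$ and satisfies \eqref{eq:hump} for every $i$. If $r>r_*$ and $i$ is large, then $N_i^{-r_i}\ge n^{-r}$ for $n\ge N_i$. Hence $\{n\mid R_n(u^*)>n^{-r}\}$ is not thin.
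\end{proof}

\section{The Exact Rate in One Dimension}\label{sec:upper}

In this section, we show that the exponent $\vartheta s$ in Theorem~\ref{thm:lower} cannot be lowered in general. We take $\Omega=(0,1)$, so that $s=k-1$, and we consider the family (E). Constants may depend on the solution and on $r$.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
Let $u^*\in W^{k,p}(0,1)$ and $0<r<\vartheta s$. Then, for all $n$ outside a thin set, every $v\in M_n$ with $\delta_n(v)\le1$ satisfies
\[
\|v'-(u^*)'\|_\alpha\lesssim\delta_n(v)^{1/\beta}+n^{-r}.
\]
\end{theorem}

\begin{remark}
Consider the orders $r$ such that, for every $u^*\in W^{k,p}(0,1)$, the exact minimizers converge with order $r$ in the $W^{1,\alpha}$ seminorm outside a thin set of sizes. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, their supremum is exactly $\vartheta s$. For $p<2$, this is the seminorm in \eqref{eq:KZ}. For $p>2$ in $W^{1,p}$, and for $d\ge2$, we do not determine the exact order. For (E), it lies between $\alpha s/\beta$ and $\vartheta s$, by \eqref{eq:Phi}, \cite[Lemma 23]{KZ} and Theorem~\ref{thm:lower}. By \eqref{eq:gap}, this interval has length less than $1/4$.
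\end{remark}

We write $u:=u^*$ and note that $u\in C^{k-1}([0,1])$. The proof compares $v$ with networks in which $v'$ is replaced by polynomials on some intervals.

\begin{lemma}[Patching]\label{lem:patch}
Let $v\in M_n$ with $\delta_n(v)\le1$, and let $1\le L\le n$. Let $\mathcal I$ be a family of at most $L$ disjoint intervals in $(0,1)$. Let $P_I$, $I\in\mathcal I$, be polynomials of degree at most $k-2$ with coefficients of size $O(1)$. Then there is $\tilde v\in M_{n'}$, where $n'\le n+CL\log n$, with
\[
\D(\tilde v,u)\le\D(v,u)-\sum_{I\in\mathcal I}\int_I\big(D(v',u')-D(P_I,u')\big)\dx+Cn^{-\beta s}.
\]
\end{lemma}

\begin{proof}
Choose $\rho\in2^{-\mathbb N}$ with $\rho\sim n^{-\beta s-1}$. By \eqref{eq:bounded} and the pigeonhole principle, some grid $\mathcal G=j\rho^2+\rho\mathbb Z$, $j\in\mathbb Z$, satisfies
\begin{equation}\label{eq:grid}
\int_{(\mathcal G+[0,\rho^2])\cap(0,1)}(1+|v'|^p)\dx\lesssim\rho .
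\end{equation}
Define $q:=P_I$ on the grid cells contained in some $I\in\mathcal I$, and $q:=v'$ on the cells that meet no such interval. Set $q:=0$ on the at most $2L$ remaining cells. Since $D\ge0$ and $D(0,u')\lesssim1$, the integral $\int_0^1D(q,u')\dx$ obeys the asserted bound.

There are $O(L)$ points $t_1<t_2<\dots$ in $\mathcal G\cap(0,1)$ that divide $(0,1)$ into intervals on which $q=w_0',w_1',\dots$, where each $w_j$ is either $v$ or a polynomial with bounded coefficients. Let $c_j:=(w_j-w_{j-1})(t_j)$ and
\[
\tilde v:=w_0+\sum_{j\ge1}H\Big(\frac{\cdot-t_j}{\rho^2}\Big)(w_j-w_{j-1}-c_j).
\]
Then $\tilde v'=q$ outside the intervals $[t_j,t_j+\rho^2]$. On each of them, H\"older's inequality bounds $\int|\tilde v'|^p\dx$ by $C\int(1+|v'|^p)\dx$. By \eqref{eq:grid}, these intervals contribute at most $C\rho$ to $\D(\tilde v,u)$.

Now round the bounded numbers $c_j$ and the polynomial coefficients to $O(\log n)$ binary digits, so that $\tilde v'$ changes uniformly by at most $\rho$. This changes $\D(\tilde v,u)$ by $O(\rho)$. Finally, subtract a constant with $O(\log n)$ digits to restore the normalization of $M_{n'}$. The resulting program has $O(L\log n)$ steps and one call to $v$, so Lemma~\ref{lem:comp} applies.
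\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N$ be a large power of two and $n\in[N,2N)$. Set $m:=\lceil N^{r/s}\rceil$ and $\ell:=\lceil C_0m\log^2N\rceil$, with a large constant $C_0$.

\textbf{Step I.} We identify the exceptional sizes. Since $\Phi_n(u)$ is non-increasing in $n$, telescoping gives
\[
\sum_{n=N}^{2N-1}\big(\Phi_n(u)-\Phi_{n+\ell}(u)\big)\le\ell\,\Phi_N(u).
\]
By \eqref{eq:Phi}, the inequality
\begin{equation}\label{eq:price}
\Phi_n(u)-\Phi_{n+\ell}(u)\le m^{-\beta s}
\end{equation}
therefore fails for at most $N^{(1+\beta s)r/s-\alpha s+o(1)}$ values of $n\in[N,2N)$. As $r<\vartheta s$, we have $(1+\beta s)r/s-\alpha s<1$. So the exceptions, over all $N$, form a thin set. From now on, assume \eqref{eq:price}, and let $\eps:=\delta_n(v)^{1/\beta}+m^{-s}\le2$.

\textbf{Step II.} Divide $(0,1)$ into $m$ intervals of equal measure with respect to $(1+|u^{(k)}|)\dx$. On each such interval $I$, a Taylor polynomial $P$ of $u'$ of degree $k-2$ satisfies
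\[
|u'-P|\le|I|^{k-2}\int_I|u^{(k)}|\dx\lesssim m^{-s}\le\eps .
\]
If $P$ is not constant, subdivide $I$ at the points where $|P|\in\{2^j\eps\mid j\ge0\}$. This produces $O(m\log m)$ intervals $I$ in total, with polynomials $P_I$. On each of them, $|u'|+\eps\sim G_I$ for a constant $G_I$ with $\eps\le G_I\lesssim1$. Set
\[
\tau_I:=\max\Big\{0,\int_I\big(D(v',u')-D(P_I,u')\big)\dx\Big\}.
\]
Apply Lemma~\ref{lem:patch} to the intervals with $\tau_I>0$. For large $C_0$, the patched network lies in $M_{n+\ell}$, so \eqref{eq:price} gives
\begin{equation}\label{eq:tau}
\sum_I\tau_I\le\delta_n(v)+\Phi_n(u)-\Phi_{n+\ell}(u)+Cn^{-\beta s}\lesssim\eps^\beta .
\end{equation}

\textbf{Step III.} Let $\Lambda_I:=G_I^{p-2}\eps^2$ and $t:=|v'-u'|$. Then $\Lambda_I\gtrsim\eps^\beta$, and \eqref{eq:D} shows that, on $I$,
\[
D(P_I,u')\lesssim\Lambda_I,\qquad\text{and}\qquad D(v',u')\gtrsim\Lambda_I\,(t/\eps)^\alpha\quad\text{where }t\ge\eps .
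\]
For $p<2$, the second estimate uses $|u'|+t\le(t/\eps)(|u'|+\eps)$. Consequently,
\[
\int_I(t/\eps)^\alpha\dx\lesssim|I|+\Lambda_I^{-1}\int_ID(v',u')\dx\lesssim|I|+\eps^{-\beta}\tau_I .
\]
Summing over $I$ and using \eqref{eq:tau}, we obtain $\|v'-u'\|_\alpha\lesssim\eps\lesssim\delta_n(v)^{1/\beta}+n^{-r}$.
\end{proof}

\end{document}
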